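# Regret Lower Bounds for Expected Improvement Beyond One Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

The LinEI algorithm of Tran-The et al. selects arms by expected improvement (EI) and has $\tilde O(d\sqrt T)$ regret in linear contextual bandits. Its authors ask whether EI extends to reinforcement learning. We study the direct extension, which applies the LinEI rule at every state to the posterior of the optimal action values. It fails already with two stages and known deterministic transitions.

Consider decision trees with $H\ge2$ stages and $A\ge2$ actions per state, where $(A,H)\ne(2,2)$ and $T$ exceeds a fixed polynomial in $AH$. We construct a tree with at most $AH$ leaves on which the regret is $\Omega(T\min\{1,H\ln A/\ln T\})$. The bound holds for every nondecreasing posterior inflation between $1$ and $T^{1/4}$ and every nonincreasing EI threshold common to all stages. We prove a matching upper bound when $T$ exceeds a fixed polynomial in $d$. Nonincreasing thresholds that depend on the stage improve the exponent of $T$ to $2/3$ and no further, and learning still takes a number of episodes exponential in $H$. Replacing the posterior by a different backup restores $\tilde O(Hd\sqrt T)$ regret on such trees.

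## 1 Introduction

Optimism and Thompson sampling both pass from bandits to episodic reinforcement learning with $\sqrt T$-type regret [3, 10]. On a decision tree the reason is simple: maximizing an optimistic or sampled value one stage at a time reaches the same leaf as maximizing it over all leaves at once.

Tran-The et al. [1] proposed expected improvement as a third exploration principle for contextual bandits. Their algorithm, LinEI, inflates the posterior and plays the arm of largest EI. It plays greedily when that EI is below a threshold. They proved an $\tilde O(d\sqrt T)$ regret bound and left the extension to reinforcement learning open.

The direct extension replaces the posterior of an arm's reward by the posterior of an action's optimal value and changes nothing else. We call it StageEI. We analyze it on decision trees with linear terminal rewards and known transitions, where one stage is exactly the setting of [1]. A tuning is *admissible* if its inflation is nondecreasing and lies in $[1,T^{1/4}]$, and its thresholds are nonincreasing in time. For $T$ above a fixed polynomial in $AH$ and $d$, our contributions are the following.

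- With one threshold for all stages and $(A,H)\neq(2,2)$, every admissible tuning has regret $\Omega(T\min\{1,H\ln A/\ln T\})$ on a single noiseless tree. One admissible tuning attains this order on all trees. Two stages and four leaves already force regret of order $T/\ln T$.
- For every $\varepsilon\in(0,1)$, the tuning of [1] has regret $\Omega(T^{1-\varepsilon})$ on a two-stage instance that does not depend on $T$.
- With a separate threshold for each stage and $(A,H)\ne(2,2)$, the best exponent of $T$ over admissible tunings is $2/3$. The regret remains linear until $T=A^{\Omega(H)}$.
- A Gaussian approximation of the posterior does not help enough: with a common threshold, every admissible tuning has regret $\Omega(T^{3/4}/\ln T)$ on a two-stage tree. Passing only the largest EI score up the tree does help, and gives $\tilde O(Hd\sqrt T)$.

The analysis of LinEI rests on the fact that an arm with a large EI is uncertain, so playing it is informative. This fact fails at the second stage. A subtree can owe its large EI to leaves that the algorithm declines to visit once it is inside.

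## 2 Problem Setting

In each episode $t=1,\dots,T$ the learner is shown a rooted tree, which an adversary may choose after seeing the earlier episodes. Each internal node has at most $A\ge 2$ children, listed in a fixed order. Each path from the root has at most $H$ edges, and the root is at stage $1$. Each leaf carries a feature $x\in\mathbb R^d$ with $\|x\|\le1$.

The learner walks from the root to a leaf $x_t$ and receives $y_t=x_t^\top\theta^*+\xi_t$. Here $\|\theta^*\|\le1$, and $\xi_t$ is conditionally $1$-sub-Gaussian. This is an episodic Markov decision process with known deterministic transitions and terminal rewards.

We call an instance *static* if it shows the same tree in every episode, has no noise, and has all mean rewards in $[0,1]$. All our lower bounds use static instances.

**Performance Measure.** The regret is $R(T)=\sum_{t\le T}r_t$, where $r_t=\max_x x^\top\theta^*-x_t^\top\theta^*$ and $x$ ranges over the leaves of episode $t$.

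**Notation.** Let $Z$ be standard normal, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi$. Put
$$\tau(z)=z\Phi(z)+\phi(z),\qquad f(w,\sigma)=\mathbb E(\sigma Z-w)^+=\sigma\tau(-w/\sigma),\qquad m(V)=\mathbb E(V-\mathbb EV)^+ .$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 The StageEI algorithm

**Posterior Distributions.** As in [1], let
$$X(t)=I+\sum_{j<t}x_jx_j^\top,\qquad \hat\theta_t=X(t)^{-1}\sum_{j<t}x_jy_j,\qquad s_t(x)=\sqrt{x^\top X(t)^{-1}x}.$$
The learner's belief is $\theta\sim\mathcal N(\hat\theta_t,v_t^2X(t)^{-1})$, where $v_t$ is the inflation. The optimal value of a node $u$ is the random variable $V(u)=\max\{x^\top\theta:x\text{ is a leaf under }u\}$. Expectations of such values are taken under the current belief.

**Expected Improvement.** At an internal node, the incumbent $w$ and the score of a child $u$ are
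$$w=\max_{\text{children }u'}\mathbb EV(u'),\qquad \alpha(u)=\mathbb E\,(V(u)-w)^+ .$$

### 3.1 The Algorithm and Its Tunings

> **Algorithm 1 (StageEI).** Input: inflations $v_t$ and thresholds $\kappa_{h,t}$.
>
> In episode $t$, start at the root. At an internal node of stage $h$:
> 1. If some child has $\alpha(u)\ge\kappa_{h,t}$, move to the child with the largest $\alpha(u)$.
> 2. Otherwise, move to the child with the largest $\mathbb EV(u)$. We call this a greedy step.
>
> Ties go to the first child. At the leaf, observe the reward and update the belief.

For $H=1$ this is LinEI. A tuning is **admissible** if $1\le v_1\le\dots\le v_T\le T^{1/4}$ and $\kappa_{h,1}\ge\kappa_{h,2}\ge\dots\ge0$ for each $h$. It may depend on $T,d,A,H$. It has a **common threshold** if $\kappa_{h,t}$ does not depend on $h$.

Plain EI, with $v_t=1$ and $\kappa_{h,t}=0$, is admissible. So, for large $T$, is the tuning of [1]:
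$$v_t=1+\sqrt{3d\ln(t/\delta)},\qquad \kappa_{h,t}=C_0t^{-\beta},\qquad \beta\ge\tfrac12,\quad C_0>0,\quad \delta\in(0,1). \tag{1}$$
For upper bounds we use the confidence radius $B_T=1+\sqrt{(d+2)\ln(1+T)}$.

### 3.2 Theoretical Analysis

**The comb.** Let $g=1/100$ and $0<\Delta\le g$. The internal nodes are $u_1,\dots,u_H$.

- The root $u_1$ has two children: $u_2$ and a leaf $a$.
- For $2\le h\le H$, the first child of $u_h$ is $u_{h+1}$. Its other $A-1$ children are leaves, called *decoys*.
- The node $u_{H+1}$ is a leaf, called $b$.

There are $D=(A-1)(H-1)$ decoys. The leaves have distinct standard basis vectors as features, so $d=D+2\le AH$. Leaf $a$ pays $g+\Delta$, leaf $b$ pays $g$, and each decoy pays $0$. There is no noise.

If leaf $i$ has been played $n_i$ times before episode $t$, its belief has standard deviation $\sigma_i=v_t/\sqrt{n_i+1}$. Write $V_h=V(u_h)$ and
$$\ell_t=\max\{\kappa_{H,t},\ \phi(0)\sigma_b\}.$$
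A decoy at the last stage needs a score of at least $\ell_t$ to be played.

Informally, each decoy is sampled until its score falls just below what it needs, and it then stays there. Seen from the root, these scores add up. The root therefore enters the subtree, where the walk ends at $b$ and learns nothing about the decoys. The next lemma makes the accumulation precise.

**Lemma 3.1.** *Let $D\ge2$ and $T\ge3$. There is a number $\Gamma=\Gamma(A,H)\ge\max\{4/3,A^{cH}\}$ with the following property. Under any admissible tuning, and whatever rule is used at the root, for all $t\le T$ and $\omega\in(0,g]$:*

1. *if $\mathbb EV_2\le g+\omega$, then $\mathbb E(V_2-g-\omega)^+\ge\Gamma\,T^{-4\omega/g}\,\ell_t$;*
2. *if $\mathbb EV_2>g+\omega$, then $m(V_2)\ge\phi(0)\,(\omega/(2D))^{13}$.*

The factor $\Gamma$ outweighs a gap of order $\ln\Gamma/\ln T$, which gives our main result.

**Theorem 3.2.** *Let $A,H\ge2$, $(A,H)\ne(2,2)$ and $T\ge(AH)^C$. There is a $\Delta$ such that, on the comb, StageEI with any admissible tuning with a common threshold has*
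$$R(T)\ge c\,T\min\Big\{1,\frac{H\ln A}{\ln T}\Big\}.$$

**Corollary 3.3.** *Fix $\varepsilon\in(0,1)$ and a tuning of the form (1). On the comb with $H=2$, $A=3$ and $\Delta=\varepsilon/800$, we have $R(T)=\Omega(T^{1-\varepsilon})$ as $T\to\infty$.*

**Theorem 3.4.** *Let $T\ge(2d)^C$. The tuning $v_t=B_T$, $\kappa_{h,t}=T^{-1/4}$ is admissible, and on every instance it gives*
$$\mathbb ER(T)\le C\,T\min\Big\{1,\frac{H\ln A}{\ln T}\Big\}.$$

**Remark 1.** Suppose $A,H\ge2$, $(A,H)\ne(2,2)$, $d\ge AH$ and $T\ge(2d)^C$. Then Theorems 3.2 and 3.4 determine, up to an absolute constant, the best worst-case regret over admissible tunings with a common threshold. In this range, an average regret of $\varepsilon<c$ requires $A^{\Omega(H/\varepsilon)}$ episodes, although the hard instance has at most $AH$ leaves.

## 4 Variants of StageEI

We examine three repairs. The first lets the threshold depend on the stage.

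The second, **Gaussian StageEI**, inserts the posterior mean and standard deviation into the closed form of EI. Its score is $\alpha(u)=f\big(w-\mathbb EV(u),\sqrt{\operatorname{Var}V(u)}\big)$.

The third, **MaxEI**, gives each node a pair $(\mu,\sigma)$, computed in one backward pass. A leaf $x$ gets $(x^\top\hat\theta_t,\ v_ts_t(x))$. At an internal node $u$ with children $u'$, set
$$\mu(u)=\max_{u'}\mu(u'),\qquad \alpha(u')=f\big(\mu(u)-\mu(u'),\sigma(u')\big),\qquad \sigma(u)=\max_{u'}\alpha(u')/\phi(0).$$
The walk follows Algorithm 1, with $\mu(u)$ in place of $\mathbb EV(u)$.

### 4.1 Regret Analysis

**Theorem 4.1.** *(a) Let $A,H\ge2$, $(A,H)\ne(2,2)$ and $T\ge(AH)^C$. For every admissible tuning there is a static instance with $d\le AH$ on which StageEI has*
$$R(T)\ge c\min\big\{T,\ A^{cH}\,T^{2/3}(\ln T)^{-1/3}\big\}.$$
*(b) For $T\ge(2d)^C$, some admissible tuning gives $\mathbb ER(T)\le C(A^H\,T\,d\ln T)^{2/3}$ on every instance.*

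**Theorem 4.2.** *Let $T\ge C$. On the comb with $H=2$, $A=3$ and $\Delta=T^{-1/4}/\ln T$, Gaussian StageEI with any admissible tuning with a common threshold has $R(T)\ge cT^{3/4}/\ln T$.*

**Theorem 4.3.** *Let $T\ge2$. MaxEI with $v_t=2B_T$ and $\kappa_{h,t}=1/T$ has $\mathbb ER(T)\le CHd\sqrt T\ln^{3/2}(dT)$ on every instance.*

**Remark 2.** MaxEI uses the LinEI rule at every node, as StageEI does. The failure therefore comes from combining that rule with the posterior of the optimal value. Our lower bounds do not exclude other uses of EI.

### 4.2 Technical Challenges

The comb does not depend on the tuning, so we cannot place the decoys just below the threshold by design. We show that the algorithm keeps them there. Three facts are needed:

- One play reduces a decoy's score by only a bounded factor.
- Increasing the inflation cannot undo a lower bound on a decoy's uncertainty.
- A decoy competes with the whole subtree below it, so these lower bounds grow geometrically toward the root.

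For the upper bound, each stage may trade mean for EI. We use Gaussian isoperimetry to show that a loss $G$ in mean costs a factor $T^{\Omega(G)}$ in score, while a stage can gain a factor of at most $2A$.

## 5 Related Works and Discussion

**EI in one stage.** The closest work is [1], whose decision rule we use unchanged. An EI threshold appears earlier as a stopping rule in [8]. Wang et al. [14] prove sublinear regret for EI with Gaussian process priors. Ryzhov [11] derived the sampling rates of EI from its tendency to equalize scores across arms, and the same tendency drives our construction. Our comparison of the best leaf's value with an EI score, in (9), follows Bull [5] and [1].

**Reinforcement learning and tree search.** Dearden et al. [7] select actions from distributions over optimal values, using a value-of-information score related to EI. Tesauro et al. [13] propagate distributions of maxima through a search tree. Osband [9] gates exploration at each step with a surrogate for EI and sets exact sequential EI aside as intractable. Our theorems do not cover these algorithms, but they show that exact sequential EI has poor regret even when computation is free.

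The comb shape is borrowed from the lower bound of Coquelin and Munos [6] for UCT, which concerns a long initial phase in deep trees. Here the loss is present at depth two and persists for arbitrarily large $T$. Treating whole policies as arms, as in [12], is another way to avoid stagewise choices. We know of no earlier regret bound, upper or lower, for StageEI with $H\ge2$.

## 6 Conclusion

The $\sqrt T$ guarantee of LinEI does not survive its direct extension to a second stage. Over admissible tunings, and for fixed $(A,H)\ne(2,2)$ and $d\ge AH$, the best rate is $T/\ln T$ with a common threshold and $\tilde\Theta(T^{2/3})$ with stage-dependent thresholds. We have not optimized the constants, and the constant in $A^{cH}$ is very small. We leave open the case $A=H=2$, non-monotone tunings, and the analysis of MaxEI with unknown transitions.

---

# Supplementary Material

## A Auxiliary Results

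We use the standard fact that the expected maximum of $K$ Gaussians is at most the largest mean plus $\sqrt{2\ln K}$ times the largest standard deviation.

**Lemma A.1.** *For $z\ge0$, the function $\psi(z)=\bar\Phi(z)/\tau(-z)=-\frac{d}{dz}\ln\tau(-z)$ satisfies $z\le\psi(z)\le z+2$. Consequently, for $w\ge0$ and $z=w/\sigma$,*
$$1+z^2\le\frac{\partial\ln f(w,\sigma)}{\partial\ln\sigma}\le(1+z)^2,\qquad \phi(0)e^{-z^2/2-2z}\le\tau(-z)\le\phi(z). \tag{2}$$

*Proof.* Let $W$ have the law of $Z-z$ given $Z>z$, so that $\psi(z)=1/\mathbb EW$. Its density is proportional to $e^{-zy-y^2/2}$ on $y>0$. Integration by parts gives $z\mathbb EW+\mathbb EW^2=1$. Hence $z\mathbb EW\le1$ and $\mathbb EW\le1$.

The last inequality holds for every $z\geq0$, so $\mathbb E(W-y)^+\le\mathbb P(W>y)$ for $y\ge0$. Integrating gives $\mathbb EW^2\le2\mathbb EW$, and therefore $1\le(z+2)\mathbb EW$.

The derivative in (2) equals $1+z\psi(z)$. The bounds on $\tau$ follow by integrating $\psi$. ∎

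**Lemma A.2.** *Let $V$ be the maximum of independent nondegenerate Gaussians $Y_i$, and let $w\ge\mathbb EV$. Then $\mathbb P(V\le w)\ge1/e$ and $\mathbb E(V-w)^+\ge e^{-1}\sum_i\mathbb E(Y_i-w)^+$.*

*Proof.* The distribution function $\Lambda$ of $V$ is log-concave, and $\Lambda(V)$ is uniform. By Jensen's inequality, $\ln\Lambda(\mathbb EV)\ge\mathbb E\ln\Lambda(V)=-1$. For the second claim, take expectations in
$$(V-w)^+\ge\sum_i(Y_i-w)^+\,\mathbf 1\{Y_l\le w\text{ for all }l\ne i\}. \qquad ∎$$

**Lemma A.3** (Theorem 2 and Lemma 11 of [2]). *With probability at least $1-1/T$, we have $|x^\top(\hat\theta_t-\theta^*)|\le B_Ts_t(x)$ for all $x$ and all $t\le T$. Also, $\sum_{t\le T}s_t(x_t)^2\le2d\ln(1+T)$ always.*

**Lemma A.4** (Gaussian isoperimetry [4]). *Let $V$ be an $L$-Lipschitz function of a standard Gaussian vector. If $\mathbb P(V>y)=\bar\Phi(z)$, then $\mathbb P(V>y+G)\le\bar\Phi(z+G/L)$ for all $G\ge0$.*

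## B Proofs of the Lower Bounds

### B.1 The decoys stay uncertain

On the comb, the leaf beliefs are independent Gaussians $Y_i\sim\mathcal N(\hat\theta_i,\sigma_i^2)$. Decoys have $\hat\theta_j=0$. Also $\hat\theta_a\le g+\Delta$ and $\hat\theta_b=g-g/(n_b+1)\in[0,g]$.

Since $v_t\ge1$ and the tuning is admissible,
$$g-\hat\theta_b\le g\sigma_b\le0.03\,\ell_t,\qquad \ell_t\ge\phi(0)/\sqrt T,\qquad \ell_t/v_t\text{ is nonincreasing}. \tag{3}$$

At $u_h$ with $h\ge2$, the first child is the greedy choice, and the incumbent is $w=\mathbb EV_{h+1}\ge0$. So a decoy $j$ at $u_h$ is played only if
$$f(w,\sigma_j)\ge\max\{\kappa_{h,t},\ m(V_{h+1})\}. \tag{4}$$
Every leaf $i$ under $u_{h+1}$ has a nonnegative posterior mean, so $m(V_{h+1})\ge f(w,\sigma_i)$. Thus **when $j$ is played, $\sigma_j\ge\sigma_i$ for every leaf $i$ under $u_{h+1}$.**

Put $F(\sigma)=f(g,\sigma)$. This is an increasing bijection of $(0,\infty)$. By (2), $F(r\sigma)\ge rF(\sigma)$ for $r\ge1$. For $0<\gamma\le1$ and $\rho>0$, define
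$$\underline\sigma_t(\gamma,\rho)=\min\{\gamma,\ F^{-1}(\rho\ell_t)\}.$$
Call a decoy $j$ *$(\gamma,\rho)$-wide* if $\sigma_j\ge\underline\sigma_t(\gamma,\rho)$ in every episode $t\le T$. When $j$ is played in episode $t$, write $\sigma_j'=v_t/\sqrt{n_j+2}$ for its standard deviation just after the update.

**Lemma B.1.** *(a) We have $\sigma_j'\ge\sigma_j/\sqrt2$ and $F(\sigma_j')\ge F(\sigma_j)/3$. If $\sigma'_j<1/8$, then $F(\sigma_j')\ge0.98F(\sigma_j)$.*

*(b) If $\sigma_j'\ge\underline\sigma_t(\gamma,\rho)$ whenever $j$ is played in an episode $t$, then $j$ is $(\gamma,\rho)$-wide.*

*Proof.* (a) Write $n=n_j$. The first claim is immediate. We have $g/\sigma_j'\le g\sqrt{n+2}$. By (2) and $(1+z)^2\le2(1+z^2)$,
$$\ln\frac{F(\sigma_j)}{F(\sigma_j')}\le\big(1+g^2(n+2)\big)\ln\frac{n+2}{n+1}\le\ln\frac{n+2}{n+1}+2g^2 .$$
This is always at most $\ln3$. If $\sigma_j'<1/8$, then $n+2\ge65$, and it is at most $-\ln0.98$.

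(b) Until $j$ is first played, $\sigma_j=v_t\ge1\geq\gamma$. Afterwards, let $t'<t$ be its last play and put $r=v_t/v_{t'}\ge1$. Then $\sigma_j=r\sigma_j'$. Either $\sigma_j'\ge\gamma$, or $F(r\sigma_j')\ge r\rho\ell_{t'}\ge\rho\ell_t$ by (3). ∎

**Lemma B.2.** *Every decoy is $(1/12,\,0.9)$-wide.*

*Proof.* Suppose a decoy $j$ at $u_H$ is played. Then (4) reads $f(\hat\theta_b,\sigma_j)\ge\ell_t$. Since $f$ is $1$-Lipschitz in its first argument, (3) gives $F(\sigma_j)\ge0.97\ell_t$. By Lemma B.1, $j$ is $(1/8,0.95)$-wide.

When a decoy $j$ at an earlier stage is played, $\sigma_j$ is at least the standard deviation of any decoy at $u_H$. So $\sigma_j\ge1/8$ or $F(\sigma_j)\ge0.95\ell_t$. By Lemma B.1(a), $\sigma_j'\ge1/12$ or $F(\sigma_j')\ge0.9\ell_t$. Apply Lemma B.1(b). ∎

We now group the stages into blocks. Assume $D\ge2$, and set
$$N_0=4^{52},\quad L=\Big\lceil \frac{N_0}{A-1}\Big\rceil,\quad N=L(A-1),\quad \rho=N^{1/52},\quad \gamma=\frac{2g}{\sqrt{\ln D}}.$$
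Then $L\le N_0$, $\rho\ge\max\{4,A^{1/104}\}$ and $\gamma\le1/12$.

**Lemma B.3.** *For each integer $q\ge0$, every decoy at a node $u_h$ with $2\le h\le H-qL$ is $(\gamma,\,0.9\rho^q)$-wide.*

*Proof.* The case $q=0$ follows from Lemma B.2. Assume the claim for $q$. Suppose a decoy $j$ at $u_h$, with $h\le H-(q+1)L$, is played in episode $t$. By Lemma B.1(b), it suffices to show that $\sigma_j'\ge\underline\sigma_t(\gamma,0.9\rho^{q+1})$.

If $\sigma_j\ge\sqrt2\gamma$, this holds by Lemma B.1(a). Otherwise, all leaves under $u_{h+1}$ have standard deviation below $\sqrt2\gamma$. There are at most $D$ of them, so
$$w=\mathbb EV_{h+1}\le g+\sqrt2\gamma\sqrt{2\ln D}=5g .$$

The nodes $u_{h+1},\dots,u_{h+L}$ carry $N$ decoys. By induction, each has standard deviation at least $\underline\sigma=\underline\sigma_t(\gamma,0.9\rho^q)$. By (4) and Lemma A.2,
$$f(w,\sigma_j)\ge (N/e)\,f(w,\underline\sigma).$$

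Since $(1+5z)^2\le26(1+z^2)$, (2) shows that the derivative of $\ln f(w,\sigma)$ in $\ln\sigma$ is at most $26$ times that of $\ln F(\sigma)$. Integrating from $\underline\sigma$ to $\sigma_j$ gives
$$F(\sigma_j)\ge(N/e)^{1/26}F(\underline\sigma)=e^{-1/26}\rho^2F(\underline\sigma)\ge3\rho F(\underline\sigma).$$
Therefore $F(\sigma_j')\ge\rho F(\underline\sigma)\ge\min\{F(\gamma),\,0.9\rho^{q+1}\ell_t\}$, as required. ∎

### B.2 Proof for Lemma 3.1

Put $w^*=g+\omega\le2g$. If $z=g/\sigma\ge1$, then (2) gives
$$F(\sigma)\le g\,\phi(0)\,e^{-z^2/2}. \tag{5}$$
Together with (3), this shows that any $\sigma$ with $F(\sigma)\ge0.9\ell_t$ has $z\le\sqrt{\ln T}$. By Lemma A.1, such a $\sigma$ satisfies
$$\ln\frac{F(\sigma)}{f(w^*,\sigma)}=\int_z^{z(1+\omega/g)}\psi\ \le\ \frac\omega g\,z(2z+2)\ \le\ \frac{4\omega}{g}\ln T. \tag{6}$$

Fix an absolute constant $D_0\ge49$ such that $\bar\Phi(\sqrt{\ln D})>2/D$ for all $D\ge D_0$.

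**Part 1 for $2\le D<D_0$.** By Lemma B.2, two decoys have standard deviation at least $\underline\sigma=\underline\sigma_t(1/12,0.9)$. Hence $\mathbb EV_2\ge\underline\sigma/\sqrt\pi$. Since $\mathbb EV_2\le0.02<1/(12\sqrt\pi)$, we must have $F(\underline\sigma)=0.9\ell_t$.

For $y\ge0$, put $p=\bar\Phi(y/\underline\sigma)\le1/2$. Then $\mathbb P(V_2>y)\ge p(2-p)\ge\frac32p$. Integrating over $y\ge w^*$ and using (6) gives
$$\mathbb E(V_2-w^*)^+\ge\tfrac32f(w^*,\underline\sigma)\ge1.35\,T^{-4\omega/g}\ell_t .$$
Take $\Gamma=4/3$. Here $A,H\le D_0$, so $\Gamma\ge A^{cH}$ for a small enough $c$.

**Part 1 for $D\ge D_0$.** Let $q=\lfloor(H-1)/(2L)\rfloor$. By Lemma B.3, at least $D/2$ decoys have standard deviation at least $\underline\sigma=\underline\sigma_t(\gamma,0.9\rho^q)$. By Lemma A.2,
$$1/e\le\mathbb P(V_2\le w^*)\le\exp\big(-\tfrac D2\bar\Phi(w^*/\underline\sigma)\big),$$
so $\bar\Phi(w^*/\underline\sigma)\le2/D$. Since $w^*/\gamma\le\sqrt{\ln D}$, this rules out $\underline\sigma=\gamma$. Thus $F(\underline\sigma)=0.9\rho^q\ell_t$.

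Lemma A.2 and (6) now give the claim with $\Gamma=D\rho^q/7\ge\sqrt D\,\rho^q$. It remains to bound $\Gamma$ from below.

- If $q=0$, then $H\le2N_0$ and $\Gamma\ge\sqrt D\ge A^{1/4}$.
- If $q\ge1$, then $q\ge H/(8N_0)$ and $\Gamma\ge A^{q/104}$.

In both cases $\Gamma\ge\max\{4/3,A^{cH}\}$.

**Part 2.** We have
$$\omega<\mathbb E(V_2-g)^+\le\phi(0)\sigma_b+\sum_{\text{decoys }j}F(\sigma_j).$$
So either some decoy has $F(\sigma_j)\ge\omega/(D+1)$, or $\ell_t\ge\omega/(D+1)$. In the second case, apply Lemma B.2 and note that $F(1/12)>g$. In either case, some decoy has $F(\sigma_j)\ge\eta:=\omega/(2D)$.

Let $\sigma^*$ be the largest standard deviation under $u_2$, and put $y=\sqrt{2\ln(1/\eta)}\geq1$. Then $\sigma^*\ge F(\sigma^*)\ge\eta$, and (5) gives $g/\sigma^*\le y$. Also $\sqrt{2\ln(D+1)}\le y$, so $\mathbb EV_2\le2y\sigma^*$. By (2),
$$m(V_2)\ge f(\mathbb EV_2,\sigma^*)\ge\eta\,\tau(-2y)\ge\phi(0)\,\eta\, e^{-6y^2}=\phi(0)\eta^{13}. \qquad ∎$$

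### B.3 Proof for Theorem 3.2 and Corollary 3.3

**Lemma B.4.** *Suppose $D\ge2$ and $(\Delta/(2D))^{13}>\sqrt2\,T^{-1/4}$. If StageEI plays $a$ in an episode $t\le T$ with $n_a\ge T/2$, then $\phi(0)\sigma_a\le\ell_t$ and*
$$\Gamma\,T^{-4\Delta/g}\,\ell_t\le\max\{\kappa_{1,t},\ \phi(0)\sigma_a\}. \tag{7}$$

*Proof.* We have $n_b\le n_a$, so $\phi(0)\sigma_a\le\phi(0)\sigma_b\le\ell_t$. Also $\sigma_a\le\sqrt2\,T^{-1/4}$, and the score of $a$ is at most $\phi(0)\sigma_a$. Apply Lemma 3.1 with $\omega=\Delta$.

If $\mathbb EV_2>g+\Delta$, then $u_2$ is the unique greedy choice. Its score is $m(V_2)>\phi(0)\sigma_a$, so $a$ would not be played.

Hence $\mathbb EV_2\le g+\Delta$, and the incumbent is at most $g+\Delta$. The score of $u_2$ is then at least the left side of (7). If (7) failed, $u_2$ would be the unique maximizer and would pass the threshold. ∎

**Proof for Theorem 3.2.** The assumptions give $D\ge2$. Take
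$$\Delta=g\min\Big\{1,\frac{\ln\Gamma}{8\ln T}\Big\}. \tag{8}$$
Then $\Delta\ge c/\ln T$, so Lemma B.4 applies when $T\ge(AH)^C$.

The left side of (7) is at least $\sqrt\Gamma\,\ell_t>\ell_t$. With a common threshold, the right side is at most $\ell_t$. So $a$ is never played once $n_a\ge T/2$.

Every other leaf costs at least $\Delta$, so $R(T)\ge\Delta\lfloor T/2\rfloor$. Finally, $\ln\Gamma\ge cH\ln A$. ∎

**Proof for Corollary 3.3.** For large $T$, the tuning is admissible and Lemma B.4 applies. If $a$ is played at most $\lceil T/2\rceil$ times, the regret is at least $\Delta\lfloor T/2\rfloor$.

Otherwise (7) holds at some $t>T/2$. Its right side is at most $\max\{C_0,1\}\,v_t\sqrt{2/T}$. Its left side is at least $T^{-\varepsilon/2}\phi(0)v_t/\sqrt{n_b+1}$. Hence $n_b=\Omega(T^{1-\varepsilon})$, and each play of $b$ costs $\Delta$. ∎

### B.4 Proof for Theorem 4.1(a)

Let $t_0=\lceil T/2\rceil$ and $\epsilon=\kappa_{1,t_0}/v_{t_0}$. Take $\Delta$ from (8), and put $\epsilon_0=\min\{1/10,(\Delta\Gamma/T)^{1/3}\}$.

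**Case $\epsilon\ge\epsilon_0$.** Use a one-stage tree with leaves $\epsilon_0e_1$ and $\epsilon_0e_2$, parameter $\theta^*=(1/4,3/4)$, and no noise. For $t\le t_0$, every score is at most $\phi(0)v_t\epsilon_0<\kappa_{1,t}$. All these steps are therefore greedy, and they all select the first leaf. Thus $R(T)\ge\epsilon_0T/4$.

**Case $\epsilon<\epsilon_0$.** Use the comb. Either $R(T)\ge\Delta\lfloor T/2\rfloor$, or (7) holds at some $t\ge t_0$. In the latter case the maximum in (7) must be $\kappa_{1,t}$, so
$$\sqrt\Gamma\,\phi(0)\sigma_b\le\kappa_{1,t}\le\epsilon_0v_t .$$
This gives $n_b\ge\Gamma/(2\pi\epsilon_0^2)-1\ge\Gamma/(4\pi\epsilon_0^2)$. Hence $R(T)\ge\Delta n_b\ge\epsilon_0T/(4\pi)$.

Both cases give $R(T)\ge c\min\{\Delta T,(\Delta\Gamma T^2)^{1/3}\}$. If $\Gamma\ge\sqrt T$, then $\Delta\ge g/16$. If $\Gamma<\sqrt T$, then $\Delta T\ge cT/\ln T\ge c(\Gamma T^2)^{1/3}$. Since $\Delta\ge c/\ln T$ in either case, we conclude that $R(T)\ge c\min\{T,(\Gamma T^2/\ln T)^{1/3}\}$. ∎

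### B.5 Proof for Theorem 4.2

At $u_2$ all children are leaves, so the two algorithms agree there. Lemma 3.1 therefore holds, with $D=2$ and $\Gamma=4/3$. We use it with $\omega=g/(100\ln T)$, which exceeds $\Delta$ for large $T$.

Let $\varsigma=\sqrt{\operatorname{Var}V_2}\ge2m(V_2)$. It suffices to show that the root selects $u_2$ whenever $n_a\ge T/2$. As before, we then have $\sigma_a\le\min\{\sigma_b,\sqrt2\,T^{-1/4}\}$, and $a$ scores at most $\phi(0)\sigma_a\le\ell_t$.

**Case $\mathbb EV_2>g+\omega$.** Part 2 of Lemma 3.1 gives $\varsigma>\sigma_a$ for large $T$. So $u_2$ is both the unique greedy choice and the unique maximizer of the score.

**Case $\hat\theta_a<\mathbb EV_2\le g+\omega$.** Part 1 gives $m(V_2)\ge1.28\ell_t$. Hence $\varsigma\ge2.56\phi(0)\sigma_b>\sigma_a$, and the same conclusion holds.

**Case $\mathbb EV_2\le\hat\theta_a$.** By part 1 and (3),
$$1.28\ell_t\le\mathbb E(V_2-g)^+=\mathbb EV_2-g+\mathbb E(g-V_2)^+\le\Delta+\mathbb E(g-Y_b)^+\le\Delta+1.03\ell_t .$$
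So $\ell_t\le4\Delta$. It follows that the incumbent exceeds $\mathbb EV_2\ge\hat\theta_b$ by at most $2\Delta$.

Let $w^*=g+\omega$. As in Section B.2, a decoy has standard deviation at least $\underline\sigma$, where $F(\underline\sigma)=0.9\ell_t$ and $g/\underline\sigma\le\sqrt{\ln T}$. By the Cauchy–Schwarz inequality, Lemma A.1, (6) and (3),
$$\varsigma^2\ge\mathbb E\big[((\underline\sigma Z-w^*)^+)^2\big]\ge\frac{f(w^*,\underline\sigma)^2}{\bar\Phi(w^*/\underline\sigma)}=\frac{\underline\sigma\, f(w^*,\underline\sigma)}{\psi(w^*/\underline\sigma)}\ge\frac{c\,\ell_t}{\ln T}\ge\frac{c}{\sqrt T\ln T}.$$
Thus $\varsigma\ge c\Delta\sqrt{\ln T}$. For large $T$, the score of $u_2$ is at least $\varsigma\,\tau(-1)>4\Delta\ge\ell_t$. It exceeds both the threshold and the score of $a$.

Therefore $R(T)\ge\Delta\lfloor T/2\rfloor$. ∎

## C Proofs of the Upper Bounds

We work on the event of Lemma A.3. Since $r_t\le2$, its complement adds at most $2$ to the expected regret. The inflation is a constant $v$, and we write $\sigma(x)=vs_t(x)$.

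### C.1 The regret of one episode

Let $v=B_T$, and suppose the thresholds $\kappa_h$ do not depend on $t$. Suppose StageEI follows the path $u_1,\dots,u_{k+1}=x_t$, where $k\le H$. Write $V_h=V(u_h)$ and $m_h=m(V_h)$. Let $w_h$ be the incumbent at $u_h$, let $\alpha_h$ be the largest score there, and put $G_h=w_h-\mathbb EV_{h+1}\ge0$. Two facts hold at each stage.

- **(P1)** We have $w_h\le\mathbb EV_h$ and $\mathbb E(V_h-w_h)^+\le A\alpha_h$. Hence $m_h\le A\alpha_h$ and $\mathbb EV_h\le\mathbb EV_{h+1}+G_h+A\alpha_h$.
- **(P2)** A greedy step has $\alpha_h<\kappa_h$ and $G_h=0$. Any other step has $\kappa_h\le\alpha_h=\mathbb E(V_{h+1}-\mathbb EV_{h+1}-G_h)^+\le m_{h+1}$.

Let $x^*$ be the best leaf. Then $x^{*\top}\theta^*\le x^{*\top}\hat\theta_t+\sigma(x^*)$ and $x^{*\top}\hat\theta_t\le\mathbb EV_1$. If $x^{*\top}\theta^*>\mathbb EV_1$, then $\mathbb EV_1-x^{*\top}\hat\theta_t<\sigma(x^*)$, so $m_1\ge\sigma(x^*)\tau(-1)$. In all cases, $x^{*\top}\theta^*\le\mathbb EV_1+m_1/\tau(-1)$. With (P1), this gives
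$$r_t\le\frac{m_1}{\tau(-1)}+\sum_{h\le k}(G_h+A\alpha_h)+\sigma(x_t). \tag{9}$$

Given $\kappa>0$, call an episode *quiet* if $\sigma(x_t)<\kappa$. In a quiet episode, $m_{k+1}<\kappa$. By Lemma A.3, the episodes that are not quiet have total regret at most
$$4dv^2\ln(1+T)/\kappa^2\le Cd^2\ln^2T/\kappa^2. \tag{10}$$

### C.2 Proof for Theorem 3.4

**Lemma C.1.** *Let $T\ge C$. Let $V$ be the maximum of at most $T^{1/200}$ jointly Gaussian variables whose means and standard deviations satisfy $|\mu_i|\le1+\sigma_i$. Suppose $m(V)\le T^{-1/5}$. Then, with $\lambda=(\ln T)/30$,*
$$\mathbb E(V-\mathbb EV-G)^+\le2e^{-\lambda G}m(V)\qquad\text{for all }G\ge0 .$$

*Proof.* Let $\sigma^*$ be the largest standard deviation, and let $\mu^*$ be the corresponding mean. We may assume $\sigma^*>0$. The bound on the expected maximum gives
$$(\mathbb EV-\mu^*)/\sigma^*\le2/\sigma^*+2+0.1\sqrt{\ln T}.$$
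If $\sigma^*>10/\sqrt{\ln T}$, then (2) gives
$$m(V)\ge\sigma^*\tau(-0.3\sqrt{\ln T}-2)\ge T^{-0.045-o(1)},$$
which is impossible for large $T$. So $\sigma^*\le10/\sqrt{\ln T}$.

Let $y\ge y_0:=\mathbb EV+T^{-1/10}$. By Markov's inequality, $\mathbb P(V>y)\le T^{-1/10}$. So $\mathbb P(V>y)=\bar\Phi(z)$ for some $z\ge\sqrt{\ln T}/3$. The variable $V$ is a $\sigma^*$-Lipschitz function of a standard Gaussian vector, and Lemma A.4 gives
$$\mathbb P(V>y+G)\le\bar\Phi(z+G/\sigma^*)\le e^{-zG/\sigma^*}\bar\Phi(z)\le e^{-\lambda G}\,\mathbb P(V>y).$$
Integrating over $y\ge y_0$ yields $\mathbb E(V-y_0-G)^+\le e^{-\lambda G}m(V)$. Since $e^{\lambda T^{-1/10}}\le2$, the claim follows for $G\ge T^{-1/10}$. For smaller $G$ it is immediate. ∎

The tuning is admissible for $T\ge(2d)^C$. If $A^H>T^{1/200}$, the theorem follows from $R(T)\le2T$. So assume $A^H\le T^{1/200}$, and let $\kappa=T^{-1/4}$. Then (10) is at most $T/\ln T$.

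Consider a quiet episode. Backward induction with (P1) and (P2) gives $\alpha_h\le A^{k-h}\kappa$. Hence $m_h\le A^H\kappa\le T^{-1/5}$ for all $h$, and Lemma C.1 applies to every $V_h$.

Put $\tilde\alpha_h=\max\{\alpha_h,\kappa\}$ for $h\le k$, and $\tilde\alpha_{k+1}=\kappa$. Then $m_{h+1}\le A\tilde\alpha_{h+1}$. In both cases of (P2),
$$\tilde\alpha_h\le2A\,e^{-\lambda G_h}\,\tilde\alpha_{h+1}.$$
Multiplying over $h$ and using $\tilde\alpha_1\ge\kappa$ gives
$$\sum_{h\le k}G_h\le \frac{H\ln(2A)}{\lambda}\le\frac{60H\ln A}{\ln T}.$$
The remaining terms of (9) total at most $CT^{-1/5}$. Summing over the quiet episodes and adding (10) proves the theorem. ∎

### C.3 Proof for Theorem 4.1(b)

Take $v=B_T$ and $\kappa_h=A^{H-h}\kappa$. In a quiet episode, $m_{k+1}<\kappa\le\kappa_k$.

If $m_{h+1}<\kappa_h$, then step $h$ is greedy by (P2), and $m_h<A\kappa_h=\kappa_{h-1}$ by (P1). By induction every step is greedy, so (9) gives $r_t\le CA^H\kappa$.

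Adding (10), the regret is at most $CA^H\kappa T+Cd^2\ln^2T/\kappa^2$. Choose $\kappa^3=d^2\ln^2T/(A^HT)$. ∎

### C.4 Proof for Theorem 4.3

We first claim that every leaf $x$ under a node $u$ satisfies $x^\top\theta^*\le\mu(u)+\sigma(u)/2$. At a leaf this is Lemma A.3, since $v=2B_T$.

Let $u'$ be a child of $u$, and put $G=\mu(u)-\mu(u')\ge0$. By convexity, $\tau(z)\ge\phi(0)+z/2$, so $\alpha(u')\ge\phi(0)\sigma(u')-G/2$. Since $4\phi(0)\ge1$, this gives $\sigma(u)/2\ge\sigma(u')/2-G$. The claim follows by induction.

Every node has $\sigma(u)\le v$. Along the chosen path, put $G_h=\mu(u_h)-\mu(u_{h+1})$.

- A greedy step has $G_h=0$ and $\sigma(u_h)\le3/T$.
- Any other step has $1/T\le\phi(0)\sigma(u_h)\le\sigma(u_{h+1})\,\phi\big(G_h/\sigma(u_{h+1})\big)$, by (2). So $\sigma(u_h)\le\sigma(u_{h+1})$ and $G_h\le\sigma(u_{h+1})\sqrt{2\ln(vT)}$.

Thus $\sigma(u_h)\le\sigma(x_t)+3/T$ for every $h$, and
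$$r_t\le\frac{\sigma(u_1)}2+\sum_hG_h+\frac{\sigma(x_t)}2\le\big(1+H\sqrt{2\ln(vT)}\big)\big(\sigma(x_t)+3/T\big).$$
By Lemma A.3 and the Cauchy–Schwarz inequality, $\sum_t\sigma(x_t)\le v\sqrt{2dT\ln(1+T)}\le Cd\sqrt T\ln T$. The theorem follows. ∎
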